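\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\nat}{\mathbb N_0}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assu}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{examp}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\begin{document}
\begin{frontmatter}
\title{A second-order maximum principle for discrete-time control systems under first-order convergence assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider nonstationary discrete-time control problems in infinite horizon, with $C^2$ data and interior optimal controls. The known maximum principle with explicit adjoint variables says that the Hamiltonian is stationary. We show that, with the same adjoint variables, a quadratically corrected Hamiltonian has a local maximum in the state and the control, up to an arbitrarily small quadratic penalty. We also obtain a second adjoint sequence, which solves a Riccati equation on explicit subspaces. We assume that the series defining the first adjoint converges uniformly under one-step changes of the control and in directions complementary to the reachable ones. Neither controllability nor convergence of second derivatives is required. A converse theorem shows that these hypotheses imply no further condition on the first and second derivatives along the plan. For problems with discount factor $\beta$, state Lipschitz constant $L\ge1$ and bounded derivatives of orders one to four, an exact Riccati inequality on the reachable subspaces and a second-order transversality condition hold if $\beta L^{3/2}<1$. For scalar or linearly controllable systems $\beta L^{4/3}<1$ suffices. If $\beta L^2<1$, a strict Riccati inequality characterizes quadratic growth at an extremal, without concavity. The three exponents are sharp.
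\end{abstract}
\end{frontmatter}

\section{Introduction}

This paper concerns optimality conditions for deterministic discrete-time control systems in infinite horizon. Our starting point is the maximum principle of Dom\'inguez Corella and Hern\'andez-Lerma \cite[Theorem 6]{DH}. It states that, if a certain series of gradients converges uniformly, then its sum is an adjoint sequence which satisfies a transversality condition and makes the Hamiltonian stationary at the optimal control. Since stationarity does not distinguish maxima from minima, the sufficient conditions in \cite{DH} rest on concavity. Our aim is to add a maximum condition to that theorem and to show that, at second order, nothing else can be added.

The explicit adjoint sequence is due to Aseev, Krastanov and Veliov \cite{AKV}. See \cite{BH} for the earlier discrete-time theory, and \cite{Kh} for continuous-time transversality conditions without asymptotic assumptions. All these results are of first order. In finite horizon, Hilscher and Zeidan \cite{HZ} relate the second variation to Riccati equations, and Marinkovi\'c \cite{Ma} gives second-order conditions without normality. Verschueren et al.\ \cite{VZQD} make a finite-horizon problem with definite reduced Hessian definite stage by stage, and Na and Anitescu \cite{NA} make their construction uniform in the horizon under uniform controllability. In infinite horizon, second-order conditions are known for continuous-time variational problems \cite{BH2} and for parabolic equations \cite{CK}. We borrow from Krotov \cite{Kr} the idea of correcting the Hamiltonian by functions of the state, and from Willems \cite{Wi} the construction of extreme solutions of a Riccati inequality as value functions.

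Our main result, Theorem \ref{MP}, keeps the conclusions of \cite[Theorem 6]{DH}. It adds a local maximum condition, with an arbitrarily small penalty, and a Riccati equation with an explicit solution. The finiteness of this solution follows from optimality: the series of second derivatives may diverge. We need two hypotheses beyond those of \cite{DH}. The data are $C^2$, and the series used in \cite{DH} must also converge uniformly in directions that the linearized system does not reach. The latter requirement is void for linearly controllable systems. It holds under majorant conditions of the kind used in \cite{AKV,AV}, and it cannot be dropped. As in \cite{DH}, and unlike \cite{AKV}, the optimal controls are interior. Theorem \ref{converse} is an exact converse: a plan satisfying our conditions is the unique optimal plan of a problem that meets our assumptions and has the same derivatives, up to order two, along the plan.

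We then turn to discounted problems with bounded derivatives. There the convergence assumption follows from the dominating discount condition $\beta L<1$ (cf.\ \cite{AV}), whereas termwise differentiation to second order calls for $\beta L^2<1$. The exact threshold for a Riccati inequality on the reachable subspaces lies in between. It is $\beta L^{3/2}<1$ in dimension $n\ge2$, and $\beta L^{4/3}<1$ for scalar or linearly controllable systems.

Section 2 contains the model, the maximum principle, its converse and two examples. Section 3 deals with discounted problems, sufficient conditions and Markov strategies. Section 4 gives the corresponding result for dynamic games.

\section{The Maximum Principle}
\subsection{The Optimal Control Model}

For each $t\in\nat=\{0,1,\dots\}$, let $X_t\subset\R^n$ be open, let $U_t\subset\R^m$, and let $f_t:X_t\times U_t\to X_{t+1}$ and $g_t:X_t\times U_t\to\R$. The initial state $x_0\in X_0$ is fixed. A plan is a sequence $\psi=\{u_t\}$ with $u_t\in U_t$. Its trajectory is given by
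\[
x_0^\psi=x_0,\qquad x_{t+1}^\psi=f_t(x_t^\psi,u_t).
\]
We fix a plan $\hat\psi=\{\hat u_t\}$ with trajectory $\{\hat x_t\}$, put $\hat z_t=(\hat x_t,\hat u_t)$, and define the gain of $\psi$ over $\hat\psi$ by
\[
J(\psi)=\liminf_{T\to\infty}\sum_{t<T}\big[g_t(x_t^\psi,u_t)-g_t(\hat z_t)\big].
\]
We call $\hat\psi$ \emph{optimal} if $J(\psi)\le0$ for every plan $\psi$. This is weak overtaking optimality. A plan that maximizes $\sum_t g_t$ with a finite value, as in \cite{DH}, is optimal in this sense.

The next assumption is in force until the end of Section \ref{secsuf}.

\begin{assu}\label{smooth}
For each $t\in\nat$, we have $\hat u_t\in\operatorname{int}U_t$, and $f_t$, $g_t$ are $C^2$ on $X_t\times\operatorname{int}U_t$.
\end{assu}

Gradients are row vectors, and $M[\xi]$ is the value of a quadratic form $M$ at $\xi$. We write
\[
A_t=\partial_xf_t(\hat z_t),\qquad B_t=\partial_uf_t(\hat z_t),\qquad \Phi(t,s)=A_{t-1}\cdots A_s,\qquad \Phi(s,s)=I.
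\]
A \emph{variation} is a sequence $\zeta=\{\zeta_t\}=\{(\xi_t,v_t)\}$ in $\R^n\times\R^m$ such that $\xi_0=0$ and
\begin{equation}\label{lin}
\xi_{t+1}=A_t\xi_t+B_tv_t .
\end{equation}
A sequence is \emph{finite} if only finitely many of its terms are nonzero. Let $R_t$ be the subspace of all values $\xi_t$ of variations. Let $N_t$ be the subspace of states that (\ref{lin}) can steer to zero in finitely many steps, starting at time $t$, and put $D_t=R_t\cap N_t$. The system is \emph{linearly controllable} if $R_T=\R^n$ for infinitely many $T$.

\subsection{Necessary Conditions}

For $x\in X_T$ and $t\ge T$, let $x_t^{T,x}$ be the state at time $t$ obtained from $x_T=x$ with the controls $\hat u_T,\hat u_{T+1},\dots$. The gradient of $x\mapsto g_t(x_t^{T,x},\hat u_t)$ is
\[
\rho_t^T(x)=\partial_xg_t(x_t^{T,x},\hat u_t)\,\partial_xf_{t-1}(x_{t-1}^{T,x},\hat u_{t-1})\cdots\partial_xf_T(x,\hat u_T).
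\]

\begin{assu}\label{conv}
The functions $\rho_t^T$ satisfy the following:
\begin{enumerate}
\item[(a)] for each $\tau\in\nat$, the series $\sum_{t>\tau}\rho_t^{\tau+1}(f_\tau(\hat x_\tau,u))$ converges uniformly for $u$ near $\hat u_\tau$;
\item[(b)] for infinitely many $T$, there is a subspace $Z_T$ with $Z_T+R_T=\R^n$ such that $\sum_{t\ge T}\rho_t^T(\hat x_T+y)$ converges uniformly for $y\in Z_T$ near $0$.
\end{enumerate}
\end{assu}

Part (a) is Assumption 4 of \cite{DH}. For a linearly controllable system it implies (b), with $Z_T=\{0\}$. Both parts hold if, for each $T$, the functions $|\rho_t^T|$ have a summable majorant on a neighborhood of $\hat x_T$.

\begin{defi}
The plan $\hat\psi$ is an \emph{extremal} if there are row vectors $\lambda_t$ such that the Hamiltonians $H_t=g_t+\lambda_{t+1}f_t$ satisfy
\begin{equation}\label{first}
\partial_xH_t(\hat z_t)=\lambda_t,\qquad \partial_uH_t(\hat z_t)=0\qquad(t\in\nat),
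\end{equation}
and the following transversality condition holds:
\begin{equation}\label{TC}
\lim_{t\to\infty}\lambda_t\Phi(t,s)=0\qquad(s\in\nat).
\end{equation}
\end{defi}

Iterating the first equation in (\ref{first}) and using (\ref{TC}), we see that necessarily
\begin{equation}\label{lambda}
\lambda_t=\sum_{k=t}^\infty\partial_xg_k(\hat z_k)\Phi(k,t).
\end{equation}
For an extremal we put
\[
q_t[\zeta_t]=H_t''(\hat z_t)(\zeta_t,\zeta_t),\qquad Q(\zeta)=\sum_{t=0}^\infty q_t[\zeta_t].
\]
The analytic part of our argument is the next lemma, proved in Section \ref{secproof}. In the linearly controllable case, (\ref{jacobi}) is the classical second-order condition for the truncated problems with fixed endpoints.

\begin{lem}\label{second}
If $\hat\psi$ is optimal and Assumption \ref{conv} holds, then $\hat\psi$ is an extremal and
\begin{equation}\label{jacobi}
Q(\zeta)\le0\quad\text{for every finite variation }\zeta .
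\end{equation}
\end{lem}

We also use a standard fact on quadratic forms; compare \cite{Mo}.

\begin{prop}\label{quad}
Let $\Theta$ be a symmetric bilinear form on a real vector space $E$, and let $\ell$ be a linear map of $E$ onto a finite-dimensional space. If $P[\xi]=\sup\{\Theta(e,e):\ell e=\xi\}$ is finite for all $\xi$, then $P$ is a quadratic form.
\end{prop}

\begin{proof}
Let $j$ be a linear right inverse of $\ell$. Since $P[0]<\infty$, the form $-\Theta$ is positive semidefinite on $\ker\ell$. Let $\mathcal H$ be the Hilbert space obtained by factoring out its null vectors and completing. Since $P[\xi]<\infty$, the functional $\Theta(j\xi,\cdot)$ on $\ker\ell$ is bounded for the seminorm of $-\Theta$. It is therefore represented by some $k_\xi\in\mathcal H$, which is linear in $\xi$. Completing the square gives $P[\xi]=\Theta(j\xi,j\xi)+\|k_\xi\|^2$.
\end{proof}

Our main result is the following.

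\begin{thm}\label{MP}
Suppose that Assumptions \ref{smooth} and \ref{conv} hold and that $\hat\psi$ is optimal. Then:
\begin{enumerate}
\item[(a)] The sequence (\ref{lambda}) satisfies (\ref{first}) and (\ref{TC}).
\item[(b)] For every sequence of numbers $\eps_t>0$, there are quadratic forms $M_t$ on $\R^n$ such that, for all $t\in\nat$, the point $\hat z_t$ is a strict local maximizer of
\begin{equation}\label{max}
(x,u)\mapsto H_t(x,u)-\lambda_tx+\tfrac12M_{t+1}[f_t(x,u)-\hat x_{t+1}]-\tfrac12M_t[x-\hat x_t]-\eps_t|(x,u)-\hat z_t|^2 .
\end{equation}
\item[(c)] For each $t\in\nat$, the formula
\begin{equation}\label{P}
P_t[\xi]=\sup\Big\{\sum_{s\ge t}q_s[\zeta_s]:\ \{\zeta_s\}_{s\ge t}\text{ is a finite solution of (\ref{lin}) with }\xi_t=\xi\Big\}
\end{equation}
defines a quadratic form on $D_t$. These forms are the smallest quadratic solution of the Riccati equation
\begin{equation}\label{ric}
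P_t[\xi]=\max\big\{q_t[\xi,v]+P_{t+1}[A_t\xi+B_tv]:\ A_t\xi+B_tv\in D_{t+1}\big\}\qquad(\xi\in D_t).
\end{equation}
In particular,
\begin{equation}\label{LC}
\partial^2_{uu}H_t(\hat z_t)(v,v)+P_{t+1}[B_tv]\le0\quad\text{for all }v\in Y_t:=\{v:B_tv\in N_{t+1}\}.
\end{equation}
Moreover, $\sum_{t=0}^\infty(m-\dim Y_t)\le n$.
\end{enumerate}
\end{thm}

\begin{proof}
Part (a) is contained in Lemma \ref{second}. The other parts use only (\ref{first}) and (\ref{jacobi}).

(b) We first replace the constraints (\ref{lin}) by penalties. Let $E$ be the space of all finite sequences $\zeta=\{(\xi_t,v_t)\}$, and put
\[
e_0=\xi_0,\qquad e_{t+1}=\xi_{t+1}-A_t\xi_t-B_tv_t,\qquad \|\zeta\|_\eps^2=\sum_t\eps_t|\zeta_t|^2 .
\]
Let $E_k=\{\zeta\in E: e_t=0\text{ for all }t\ge k\}$. Then $E_0$ is the space of finite variations, and $E$ is the increasing union of the $E_k$. Put $\alpha_k=(1-2^{-k})/2$. We choose $c_0,c_1,\ldots>0$ successively so that
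\begin{equation}\label{ind}
Q(\zeta)-\sum_{t<k}c_t|e_t|^2\le\alpha_k\|\zeta\|_\eps^2\qquad(\zeta\in E_k).
\end{equation}
For $k=0$ this is (\ref{jacobi}). Suppose it holds for $k$. Let $\Theta$ be the symmetric bilinear form associated with $Q-\sum_{t<k}c_t|e_t|^2-\alpha_{k+1}\|\cdot\|_\eps^2$, and write $E_{k+1}=E_k\oplus E'$. The map $e_k$ is injective on $E'$, so $E'$ has finite dimension and its elements have a common finite support. Each term of $\Theta$ involves at most two consecutive times. Hence, for $\zeta'\in E'$, the number $\Theta(\zeta,\zeta')$ depends only on a fixed finite set of terms of $\zeta$. Thus there is a constant $C$ such that, for $\zeta\in E_k$ and $\zeta'\in E'$,
\[
\Theta(\zeta+\zeta',\zeta+\zeta')\le-(\alpha_{k+1}-\alpha_k)\|\zeta\|_\eps^2+C\|\zeta\|_\eps|e_k(\zeta')|+C|e_k(\zeta')|^2 .
\]
For $c_k$ large, the right side is at most $c_k|e_k(\zeta')|^2=c_k|e_k(\zeta+\zeta')|^2$. This proves (\ref{ind}) for $k+1$. Consequently,
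\begin{equation}\label{pen}
Q(\zeta)-\sum_tc_t|e_t|^2\le\tfrac12\|\zeta\|_\eps^2\qquad(\zeta\in E).
\end{equation}

Now define
\[
M_T[\xi]=\min\Big\{\sum_{t<T}\big(\eps_t|\zeta_t|^2-q_t[\zeta_t]\big)+\sum_{t\le T}c_t|e_t|^2:\ \zeta_0,\dots,\zeta_{T-1}\in\R^{n+m},\ \xi_T=\xi\Big\}.
\]
For $\xi=0$, extension by zero and (\ref{pen}) show that the expression in braces is positive definite in $(\zeta_0,\dots,\zeta_{T-1})$. So the minimum exists for every $\xi$, and $M_T$ is a quadratic form. Appending $\zeta_T=(\xi,v)$ to a minimizer, with $e_{T+1}=0$, gives
\[
q_T[\xi,v]+M_{T+1}[A_T\xi+B_Tv]-M_T[\xi]\le\eps_T|(\xi,v)|^2 .
\]
Therefore the Hessian of (\ref{max}) at $\hat z_t$ is at most $-\eps_tI$. Its gradient vanishes by (\ref{first}), and (b) follows.

(c) Let $\xi\in D_t$, and fix a variation $\zeta'$ with $\xi'_t=\xi$. The set in (\ref{P}) is nonempty. Any solution admitted there, preceded by $\zeta'_0,\dots,\zeta'_{t-1}$, is a finite variation. Hence $P_t[\xi]\le-\sum_{s<t}q_s[\zeta_s']$ by (\ref{jacobi}), and $P_t$ is a quadratic form by Proposition \ref{quad}.

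Separating the first term of the sum gives (\ref{ric}). The supremum is attained because a quadratic polynomial that is bounded above on a finite-dimensional affine space has a maximum. If $\{P_t'\}$ is another quadratic solution, then $q_s[\zeta_s]\le P_s'[\xi_s]-P'_{s+1}[\xi_{s+1}]$ along each solution admitted in (\ref{P}). Summing gives $P_t\le P_t'$. Taking $\xi=0$ in (\ref{ric}) gives (\ref{LC}).

Finally, $N_t$ is the preimage of $N_{t+1}+\operatorname{Im}B_t$ under the square matrix $A_t$. Thus
\[
\dim N_t\ge\dim(N_{t+1}+\operatorname{Im}B_t)=\dim N_{t+1}+m-\dim Y_t,
\]
and the last assertion follows by summation.
\end{proof}

\begin{remark}\label{equiv}
For an extremal, each of (b) and (c) is equivalent to (\ref{jacobi}). Indeed, summing the Hessians of (\ref{max}) along a finite variation gives $Q(\zeta)\le2\sum_t\eps_t|\zeta_t|^2$ for arbitrary $\eps_t>0$, while (c) gives $Q(\zeta)\le P_0[0]=0$. Example \ref{sharp}(b) below shows that $\eps_t=0$ is not allowed in (b), even for a nonstrict maximum, and that the bound $n$ in (c) is attained.
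\end{remark}

\subsection{A Converse}

We begin with some notation. Let $\hat\psi$ be an extremal. For $z=(y,w)\in\R^n\times\R^m$, put
\[
\Delta_t(z)=H_t(\hat z_t+z)-H_t(\hat z_t)-\lambda_ty .
\]
This function and its gradient vanish at $0$, and its Hessian there is $q_t$. Given a plan $\psi$, write $z_t=(y_t,w_t)=(x_t^\psi-\hat x_t,u_t-\hat u_t)$. We regard
\[
F_T(w)=y_T,\qquad G_T(w)=\sum_{t<T}\Delta_t(z_t)
\]
as functions of $w=(w_0,\dots,w_{T-1})$. Since $y_0=0$, a telescoping sum gives
\begin{equation}\label{incr}
\sum_{t<T}\big[g_t(x_t^\psi,u_t)-g_t(\hat z_t)\big]=G_T(w)-\lambda_TF_T(w).
\end{equation}
If $\zeta$ is a variation and $v=(v_0,\dots,v_{T-1})$, the chain rule gives
\begin{equation}\label{jets}
F_T'(0)v=\xi_T,\qquad G_T'(0)=0,\qquad G_T''(0)(v,v)=\sum_{t<T}q_t[\zeta_t].
\end{equation}

The conditions of Theorem \ref{MP} do not see third-order terms, so they cannot imply optimality in the given problem. They do imply it in a problem with the same second-order expansion.

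\begin{thm}\label{converse}
Let $\hat\psi$ be an extremal that satisfies (b) or (c) of Theorem \ref{MP}. Then there is a problem with state spaces $\R^n$, control sets $\R^m$ and $C^2$ data $\tilde f_t,\tilde g_t$ such that:
\begin{enumerate}
\item[(a)] $\tilde f_t=f_t$ near $\hat z_t$, and $\tilde g_t-g_t$ vanishes at $\hat z_t$ together with its first and second derivatives;
\item[(b)] for every $T$, the corresponding series $\sum_{t\ge T}\tilde\rho_t^T$ converges uniformly on $\R^n$;
\item[(c)] for every plan $\psi\ne\hat\psi$, the sums defining the gain converge to a limit in $[-\infty,0)$.
\end{enumerate}
\end{thm}

\begin{proof}
After translations we may suppose that $\hat z_t=0$ and $g_t(0)=0$. By Remark \ref{equiv}, (\ref{jacobi}) holds.

\emph{Step 1: cutoffs.} By (\ref{TC}), $b_s=\sup_{t\ge s}|\lambda_t\Phi(t,s)|$ is finite. Put
\[
\gamma_t=\prod_{s<t}(1+\|A_s\|),\qquad \eta_t=\frac{2^{-t}}{\gamma_t(1+b_{t+1})}\le1 .
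\]
Let $\chi$ be a smooth function with compact support that equals $1$ near $0$. If $\phi$ is $C^2$ with $\phi(0)=0$ and $\phi'(0)=0$, then the derivative of $\chi(z/r)\phi(z)$ is $O(r)$ as $r\downarrow0$, uniformly in $z$. Apply this to $\Delta_t$ and to the nonlinear part of $f_t$. We obtain $C^2$ functions $\tilde\Delta_t$ and $\tilde f_t$ on $\R^{n+m}$, equal to $\Delta_t$ and $f_t$ near $0$, such that everywhere
\[
|\partial_x\tilde\Delta_t|\le\eta_t,\qquad\|\partial_x\tilde f_t-A_t\|\le\eta_t .
\]

\emph{Step 2: radii.} For $w=(w_0,\dots,w_{k-1})$, let $|w|=\max_t|w_t|$. We claim that, for each $k\ge1$ and all small $w$,
\begin{equation}\label{slice}
G_k(w)\le|w|^2/k+\eta_k|F_k(w)| .
\end{equation}
Otherwise (\ref{slice}) fails along a sequence $w^i\to0$ with $w^i/|w^i|\to v$. As $G_k(w)=O(|w|^2)$, we get $F_k(w^i)=O(|w^i|^2)$, so $F_k'(0)v=0$. By (\ref{jets}), $v$ extended by zero generates a finite variation with $Q/2\ge1/k$. This contradicts (\ref{jacobi}).

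Choose $1\ge r_0>r_1>\dots\to0$ so that, for $|w|\le r_{k-1}$, (\ref{slice}) holds and the points $z_t$, $t<k$, lie where $\tilde f_t=f_t$ and $\tilde\Delta_t=\Delta_t$. Put $\delta_t=2^{-t-1}r_t^2$. Then $\sum_t\delta_t\le1$, and $\sum_{t\ge k}\delta_t\le r_k^2/k$ for $k\ge1$.

\emph{Step 3: returns.} Take smooth functions $\theta_t:\R\to\R$ with $\theta_t(s)=s$ for $s\le\delta_t/2$, $0\le\theta_t'\le1$ and $\theta_t\le\delta_t$. Note that $\theta_t(s)\le s$. The function $\pi_t(x)=\eta_t|x|-\theta_t(\eta_t|x|)$ is smooth and nonnegative, vanishes near $0$, and satisfies
\[
\pi_t(x)\ge\eta_t|x|-\delta_t,\qquad|\pi_t'|\le\eta_t .
\]
Take continuous nondecreasing functions $\omega_t$ on $[0,\infty)$ with $\omega_t(0)=0$, $\omega_t(r_k)\ge4/k$ for all $k\ge1$, and $\omega_t(r_t)\ge2/r_t^2$. Put
\[
\sigma_t(u)=\int_0^{2|u|}\!\!\int_0^{2s}\omega_t(s')\,ds'\,ds\ \ge\ |u|^2\omega_t(|u|).
\]
This function is $C^2$ and vanishes at $0$ with its first two derivatives. Finally, let $\ell_t(x)=2^{-t}\tanh(2^t\lambda_tx)$ and
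\[
\tilde g_t(x,u)=\ell_t(x)-\ell_{t+1}(\tilde f_t(x,u))+\theta_t(\tilde\Delta_t(x,u))-\pi_t(x)-\sigma_t(u).
\]
Up to second order at $0$, this agrees with $\lambda_tx-\lambda_{t+1}f_t+\Delta_t=g_t$. So (a) holds.

\emph{Step 4: optimality.} Along any plan, the terms with $\ell$ telescope and their sum tends to $0$. The remaining part of $\tilde g_t$ is at most $\delta_t$. Thus the total return exists in $[-\infty,1]$. If $|u_t|\ge r_t$ for some $t$, then $\sigma_t(u_t)\ge2$ and the total is negative.

Suppose now that $|u_t|<r_t$ for all $t$ and that $\psi\ne0$. Let $k\ge1$ be the first index for which $w=(u_0,\dots,u_{k-1})$ satisfies $|w|>r_k$. By minimality and $|u_{k-1}|<r_{k-1}$, we have $|w|\le r_{k-1}$. Also $\sum_{t<k}\sigma_t(u_t)\ge4|w|^2/k$. By (\ref{slice}), the total return is at most
\[
G_k(w)+\sum_{t\ge k}\delta_t-\pi_k(F_k(w))-\frac{4|w|^2}k\le\frac{|w|^2}k+\frac{r_k^2}k+\delta_k-\frac{4|w|^2}k<0 .
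\]
This proves (c).

\emph{Step 5: convergence.} Consider the new system with zero controls and $x_T=x$. Let $\tilde\Phi_t$ be the derivative of $x_t$ with respect to $x$, so that $\|\tilde\Phi_t\|\le\gamma_t$. The contribution of $\theta_t(\tilde\Delta_t)-\pi_t$ to $\tilde\rho_t^T$ is bounded by $2\eta_t\gamma_t\le2^{1-t}$. The contributions of the terms with $\ell$, summed up to time $t-1$, give $\ell_T'(x)-\ell_t'(x_t)\tilde\Phi_t$. From the identity
\[
\tilde\Phi_t=\Phi(t,T)+\sum_{s=T}^{t-1}\Phi(t,s+1)\big(\partial_x\tilde f_s(x_s,0)-A_s\big)\tilde\Phi_s
\]
we obtain
\[
|\ell_t'(x_t)\tilde\Phi_t|\le|\lambda_t\tilde\Phi_t|\le|\lambda_t\Phi(t,T)|+\sum_{s=T}^{t-1}|\lambda_t\Phi(t,s+1)|\,\eta_s\gamma_s .
\]
The right side does not depend on $x$. The $s$th summand is at most $2^{-s}$ and tends to $0$ by (\ref{TC}). Hence the right side tends to $0$, which proves (b).
\end{proof}

Theorems \ref{MP} and \ref{converse} together determine exactly which first and second derivatives can occur along an optimal plan under Assumptions \ref{smooth} and \ref{conv}.

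\subsection{Examples}

\begin{examp}[A nonconcave regulator]\label{reg}
Let $X_t=U_t=\R$, $x_0=0$, $0<\beta<1$, $\kappa>0$, and
\[
f_t(x,u)=x+u,\qquad g_t(x,u)=\beta^t\big[\kappa(1-\cos x)-u^2/2\big].
\]
For every $\kappa$, the plan $\hat\psi=0$ satisfies Assumption \ref{conv} and is an extremal with $\lambda_t=0$. The control $0$ even maximizes $H_t(0,\cdot)$. We show that $\hat\psi$ is optimal if and only if $\kappa\le(\beta^{-1/2}-1)^2$.

Suppose that $\hat\psi$ is optimal. For $t\ge1$ we have $D_t=\R$, and (\ref{P}) gives $P_t[\xi]=\beta^tp\,\xi^2$ with $p$ independent of $t$. Equation (\ref{ric}) reads $p=\max_v[\kappa-v^2+\beta p(1+v)^2]$. This forces $s=1-\beta p>0$ and
\[
\kappa=1+\frac1\beta-\frac s\beta-\frac1s\le(\beta^{-1/2}-1)^2 .
\]
Conversely, Young's convolution inequality gives $(\beta^{-1/2}-1)^2\sum_{t<T}\beta^tx_t^2\le\sum_{t<T}\beta^tu_t^2$ for every plan. Since $1-\cos x\le x^2/2$, the bound on $\kappa$ implies $J\le0$.
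\end{examp}

Our counterexamples share one ingredient. Let $h(s)=s^4/(1+s^4)$, $0<\beta<1<L$, $p>0$ and $\beta L^p\ge1$. Then
\begin{equation}\label{h}
\sum_{k=0}^\infty\beta^kh(L^ks)\ge\tfrac\beta2|s|^p\qquad(|s|<1).
\end{equation}
Indeed, for $s\ne0$ take the least $k\ge1$ with $L^k|s|\ge1$. Then $h(L^ks)\ge1/2$ and $\beta^{k-1}\ge L^{-p(k-1)}\ge|s|^p$. We say that a problem has a \emph{$p$-tail from time $T$} if $\beta L^p\ge1$ and
\[
f_t(x,u)=Lx,\qquad g_t(x,u)=-2\beta^{t-T-1}\sum_{i=1}^nh(x^i)\qquad(t\ge T).
\]
By (\ref{h}), the return from time $T$ on is then at most $-\sum_i|x_T^i|^p$, provided that all $|x^i_T|<1$. In all the counterexamples, $X_t=\R^n$, $U_t=(-1,1)^m$, $x_0=0$, and $\hat\psi=0$ is an extremal with $\lambda_t=0$.

\begin{examp}[Assumption \ref{conv}(b) cannot be dropped]
Let $n=m=1$, $f_0=u$, $g_0=0$, $f_1=x^2u^2$ and $g_1=xu$, with a $\frac12$-tail from time $2$. Then $J(\psi)\le u_0u_1-|u_0u_1|\le0$, so $\hat\psi$ is optimal. A change in a single control leaves $x_t=0$ for $t\ge2$. Since $h'(0)=0$, Assumption \ref{conv}(a) holds. However, $v_0=v_1=1$ generates a finite variation with $Q=2$. Thus both (b) and (c) of Theorem \ref{MP} fail.
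\end{examp}

\subsection{Proof of Lemma \ref{second}}\label{secproof}

\begin{proof}
\emph{Step 1.} This step follows \cite{DH}. By Assumption \ref{conv}(a), the series (\ref{lambda}) converges for $t\ge1$, and hence for $t=0$. Separating its first term gives the first equation in (\ref{first}). Condition (\ref{TC}) holds because $\lambda_t\Phi(t,s)$ is a remainder of the series for $\lambda_s$.

Fix $\tau$ and replace $\hat u_\tau$ by $u$. For $T>\tau$, the $T$th sum in the definition of $J$ vanishes at $u=\hat u_\tau$, and its gradient in $u$ is
\[
\partial_ug_\tau(\hat x_\tau,u)+\sum_{t=\tau+1}^{T-1}\rho_t^{\tau+1}(f_\tau(\hat x_\tau,u))\,\partial_uf_\tau(\hat x_\tau,u).
\]
These gradients converge uniformly on a ball around $\hat u_\tau$. So the sums converge there to a differentiable function, whose gradient at $\hat u_\tau$ is $\partial_uH_\tau(\hat z_\tau)$. This function has a maximum at $\hat u_\tau$, which gives the second equation in (\ref{first}).

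\emph{Step 2.} Let $\zeta$ be a finite variation. Choose $T$ as in Assumption \ref{conv}(b), so large that $\zeta_t=0$ for $t\ge T$. By termwise differentiation on a ball of $Z_T$, the series
\[
W(y)=\sum_{t\ge T}\big[g_t(x_t^{T,\hat x_T+y},\hat u_t)-g_t(\hat z_t)\big]
\]
converges for small $y\in Z_T$, and $W(y)=\lambda_Ty+o(|y|)$. Perturb the first $T$ controls by a small $w$ and keep the others. If $F_T(w)\in Z_T$, then optimality and (\ref{incr}) give
\begin{equation}\label{small}
G_T(w)\le\lambda_TF_T(w)-W(F_T(w))=o(|F_T(w)|).
\end{equation}

The range of $F_T'(0)$ is $R_T$, and $R_T+Z_T=\R^n$. By the implicit function theorem, $F_T^{-1}(Z_T)$ is a $C^2$ manifold near $0$, with tangent space $F_T'(0)^{-1}(Z_T)$. The vector $v=(v_0,\dots,v_{T-1})$ belongs to this space because $F_T'(0)v=\xi_T=0$. Take a $C^2$ curve $w(\eps)$ in the manifold with $w(0)=0$ and $w'(0)=v$. Then $F_T(w(\eps))=O(\eps^2)$, so (\ref{small}) gives $G_T(w(\eps))\le o(\eps^2)$. On the other hand, (\ref{jets}) gives $G_T(w(\eps))=\frac12\eps^2Q(\zeta)+o(\eps^2)$. Therefore $Q(\zeta)\le0$.
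\end{proof}

\section{Variants of the Maximum Principle}
\subsection{Discounted Problems}

Theorem \ref{MP} involves a penalty in (b), and it leaves out finitely many control directions in (c). We now determine, for discounted problems, when a Riccati inequality holds on the reachable subspaces with neither restriction.

\begin{assu}\label{disc}
We have $X_t=\R^n$, and there are $r>0$, $\beta\in(0,1)$ and $L\ge1$ such that:
\begin{enumerate}
\item[(a)] each $U_t$ contains the open ball $\mathcal B_t$ with center $\hat u_t$ and radius $r$;
\item[(b)] on $\R^n\times\mathcal B_t$, the functions $f_t$ and $\beta^{-t}g_t$ are $C^4$, their derivatives of orders one to four are bounded uniformly in $t$, and $\|\partial_xf_t\|\le L$;
\item[(c)] $\beta L<1$.
\end{enumerate}
\end{assu}

Below, $C$ denotes constants independent of $t$. For a sequence $a$ we put $\|a\|^2=\sum_t\beta^t|a_t|^2$, and $\mathcal V$ is the space of variations with $\|\zeta\|<\infty$. Since $|\rho_t^T|\le C\beta^tL^{t-T}$, Assumption \ref{conv} holds and $|\lambda_t|\le C\beta^t$. For an extremal, Taylor's formula then gives
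\begin{equation}\label{bounds}
|\Delta_t(z)|\le C\beta^t\min\{|z|,|z|^2\},\qquad|\Delta_t(z)-\tfrac12q_t[z]|\le C\beta^t\min\{|z|^2,|z|^3\}
\end{equation}
whenever $z=(y,w)$ with $|w|<r$. If a plan has $u_t\in\mathcal B_t$ for all $t$, then $|y_{t+1}|\le L|y_t|+C|w_t|$, so
\begin{equation}\label{gron}
|z_t|\le C\sum_{j=0}^tL^j|w_{t-j}| .
\end{equation}
In particular $\lambda_Ty_T\to0$, and (\ref{incr}) becomes
\begin{equation}\label{Jsum}
J(\psi)=\sum_{t=0}^\infty\Delta_t(z_t).
\end{equation}

\begin{thm}\label{MPdisc}
Let $\hat\psi$ be an optimal plan for which Assumption \ref{disc} holds.
\begin{enumerate}
\item[(a)] We have $Q(\zeta)\le0$ for all $\zeta\in\mathcal V$.
\item[(b)] Suppose in addition that one of the following holds:
\begin{enumerate}
\item[(i)] $\beta L^{3/2}<1$;
\item[(ii)] $\beta L^{4/3}<1$, and either $n=1$ or the system is linearly controllable.
\end{enumerate}
Then
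\[
\Pi_t[\xi]=-\sup\Big\{\sum_{s<t}q_s[\zeta_s]:\ \zeta\text{ is a variation with }\xi_t=\xi\Big\}
\]
is a quadratic form on $R_t$. These forms satisfy the Riccati inequality
\begin{equation}\label{ineq}
q_t[\xi,v]+\Pi_{t+1}[A_t\xi+B_tv]\le\Pi_t[\xi]\qquad(t\in\nat,\ \xi\in R_t,\ v\in\R^m)
\end{equation}
and the second-order transversality condition
\begin{equation}\label{TC2}
\liminf_{t\to\infty}\Pi_t[\xi_t]\ge0\qquad(\zeta\in\mathcal V).
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
By Lemma \ref{second}, $\hat\psi$ is an extremal.

(a) Let $\zeta\in\mathcal V$ and $\eps>0$. Define a plan $\psi^\eps$ by $w_t=\eps v_t$ if $\eps|v_t|<r$, and $w_t=0$ otherwise. Then $|w_t-\eps v_t|\le\eps^2|v_t|^2/r$. Comparing $f_t(\hat x_t+y_t,\hat u_t+w_t)$ with $f_t(\hat x_t+\eps\xi_t,\hat u_t+w_t)$, and expanding the latter at $\hat z_t$, we get
\[
|y_{t+1}-\eps\xi_{t+1}|\le L|y_t-\eps\xi_t|+C\eps^2|\zeta_t|^2 .
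\]
Hence $|z_t-\eps\zeta_t|\le\eps^2d_t$, where $d_t=C\sum_{s\le t}L^{t-s}|\zeta_s|^2$. Since $\beta L<1$, we have $\sum_t\beta^td_t<\infty$. Now either $|z_t|\le2\eps|\zeta_t|$ or $|z_t|\le2\eps^2d_t$. In both cases, (\ref{bounds}) gives
\[
\eps^{-2}|\Delta_t(z_t)|\le C\beta^t(|\zeta_t|^2+d_t).
\]
For each $t$, $\eps^{-2}\Delta_t(z_t)\to\frac12q_t[\zeta_t]$ as $\eps\downarrow0$. By (\ref{Jsum}) and dominated convergence, $\frac12Q(\zeta)=\lim\eps^{-2}J(\psi^\eps)\le0$.

(b) By definition, $\Pi_t$ takes values in $[-\infty,\infty)$ and satisfies (\ref{ineq}). So, if $\Pi_T$ is finite, then so is $\Pi_t$ for $t<T$. In view of Proposition \ref{quad}, we need only prove finiteness for infinitely many $T$.

Fix $T$, and write $F=F_T$, $G=G_T$, $\Theta=G''(0)$ and $K=\ker F'(0)$. By (\ref{jacobi}), $\Theta$ is negative semidefinite on $K$. Thus $k\mapsto\Theta(b+k,b+k)$ is bounded above on $K$ if $\Theta(b,\cdot)$ vanishes on the null vectors of $\Theta|_K$. It therefore suffices to show that
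\begin{equation}\label{goal}
\Theta(a,b)=0\quad\text{whenever }a\in K,\ \Theta(a,a)=0,\ b\in\R^{mT}.
\end{equation}
Let $p\in[1,2]$ satisfy $\beta L^p<1$. Perturb only the first $T$ controls, so that $|y_t|\le L^{t-T}|F(w)|$ for $t\ge T$. Optimality, (\ref{Jsum}), (\ref{bounds}) and the inequality $\min\{s,s^2\}\le s^p$ give
\begin{equation}\label{holder}
G(w)\le C|F(w)|^p\quad\text{for small }w .
\end{equation}

In case (i), take $p>3/2$. For $\kappa\in\R$ and $\eps\downarrow0$, let $w=\eps a+\kappa\eps^2b$. Then $F(w)=O(\eps^2)$ and
\[
G(w)=\eps^3\big(\kappa\Theta(a,b)+c\big)+o(\eps^3),\qquad c=\tfrac16G'''(0)(a,a,a).
\]
Since $2p>3$, (\ref{holder}) gives $\kappa\Theta(a,b)+c\le0$ for every $\kappa$. This proves (\ref{goal}).

In case (ii), take $p>4/3$. For infinitely many $T$, the space $R_T$ is $\{0\}$ or $\R^n$. If $R_T=\{0\}$, then $\Pi_T=0$ by (\ref{jacobi}). If $R_T=\R^n$, let $j$ be a linear right inverse of $F'(0)$, and let $\Gamma$ be the local $C^4$ inverse of $w\mapsto w+j(F(w)-F'(0)w)$. Then $\Gamma'(0)=I$ and $F(\Gamma(w))=F'(0)w$. The function $\bar G=G\circ\Gamma$ has zero gradient and Hessian $\Theta$ at $0$, and $\bar G(w)\le C|F'(0)w|^p$. In particular $\bar G(\eps a)\le0$ for small $\eps$ of either sign, so $\bar G'''(0)(a,a,a)=0$. It follows that
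\[
\bar G(\eps a+\kappa\eps^3b)=\eps^4\big(\kappa\Theta(a,b)+c\big)+o(\eps^4),
\]
with $c$ independent of $\kappa$. The left side is at most $C|\kappa\eps^3F'(0)b|^p=o(\eps^4)$, and (\ref{goal}) follows as before.

Finally, let $\zeta\in\mathcal V$. Replacing its first $t$ terms by those of any variation that reaches $\xi_t$ at time $t$ yields another element of $\mathcal V$. By (a), $\Pi_t[\xi_t]\ge\sum_{s\ge t}q_s[\zeta_s]$. The right side tends to $0$, which proves (\ref{TC2}).
\end{proof}

\begin{examp}[Sharpness of the exponents]\label{sharp}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\beta L\ge1$. Take $n=m=1$ and $f_0=g_0=u^2$, with a $1$-tail from time $1$. Then $J\le0$, but $q_0[0,v]=2v^2$ and $B_0=0$. So Theorem \ref{MPdisc}(a) fails without Assumption \ref{disc}(c).

\item[(b)] Let $\beta L<1\le\beta L^{4/3}$. Take any $n$, $m=2$, $u=(a,b)$, and the standard basis $\mathbf e_1,\dots,\mathbf e_n$. Put
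\[
f_t=x+b\,\mathbf e_{t+1},\qquad g_t=ab-a^4\qquad(t<n),
\]
with a $\frac43$-tail from time $n$. Assumption \ref{disc} holds and the system is linearly controllable. By Young's inequality,
\[
J\le\sum_{t<n}\big(a_tb_t-a_t^4-|b_t|^{4/3}\big)\le0 .
\]
Yet for $t<n$, $v=(a,b)$ and any quadratic form $\Pi$, the form $q_t[0,v]+\Pi[B_tv]=2ab+\Pi[\mathbf e_{t+1}]b^2$ takes positive values. So (\ref{ineq}) has no quadratic solution, and (\ref{max}) with $\eps_t=0$ has no local maximum at $\hat z_t$. Also, (\ref{LC}) cannot be extended to all of $\R^m$ at any of these $n$ instants.

\item[(c)] Let $\beta L<1\le\beta L^{3/2}$. Take $n\ge2$, $m=2$, $f_0=(b,a^2,0,\dots,0)$ and $g_0=ab$, with a $\frac32$-tail from time $1$. Assumption \ref{disc} holds, and $J\le a_0b_0-|b_0|^{3/2}-|a_0|^3\le0$. As in (b), no quadratic forms satisfy (\ref{ineq}) at $t=0$.
\end{enumerate}
\end{examp}

\subsection{Sufficient Conditions}\label{secsuf}

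A strict version of the Riccati inequality characterizes local optimality with quadratic growth. The passage from a definite second variation to the Riccati inequality is a familiar one in linear-quadratic theory \cite{HI,Wi}. Note that only the controls are required to stay close to those of $\hat\psi$. For $L>1$ the states may drift away exponentially.

\begin{thm}\label{suf}
Suppose that Assumption \ref{disc} holds with $\beta L^2<1$. The following are equivalent:
\begin{enumerate}
\item[(a)] There are $c>0$ and $\delta\in(0,r)$ such that $J(\psi)\le-c\|\psi-\hat\psi\|^2$ whenever $|u_t-\hat u_t|<\delta$ for all $t$.
\item[(b)] The plan $\hat\psi$ is an extremal, and there are $c>0$ and quadratic forms $M_t$ on $\R^n$ such that $\sup_t\beta^{-t}\|M_t\|<\infty$ and, for all $t,\xi,v$,
\begin{equation}\label{strict}
q_t[\xi,v]+M_{t+1}[A_t\xi+B_tv]-M_t[\xi]\le-c\beta^t|v|^2 .
\end{equation}
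\end{enumerate}
\end{thm}

\begin{proof}
Suppose (a). Then $\hat\psi$ is optimal for the returns $g_t+c\beta^t|u-\hat u_t|^2$ when the controls are restricted to the balls of radius $\delta$. By Lemma \ref{second} and Theorem \ref{MPdisc}(a), $\hat\psi$ is an extremal and $Q(\zeta)\le-2c\|v\|^2$ on $\mathcal V$.

Consider a solution of (\ref{lin}) for times $s\ge t$, with $\xi_t=\xi$ and $\|v\|<\infty$, where $v_s=0$ for $s<t$. It is the sum of the uncontrolled solution and a variation. As $\beta^{1/2}L<1$, their norms are at most $C\beta^{t/2}|\xi|$ and $C\|v\|$, the latter by Young's convolution inequality. Hence
\[
\sum_{s\ge t}\big(q_s[\zeta_s]+c\beta^s|v_s|^2\big)\le C\beta^t|\xi|^2+C\beta^{t/2}|\xi|\,\|v\|-c\|v\|^2\le C'\beta^t|\xi|^2 .
\]
For $v=0$ the left side is at least $-C\beta^t|\xi|^2$. Let $M_t[\xi]$ be its supremum over $v$. By Proposition \ref{quad}, $M_t$ is a quadratic form, and it has the required bound. Separating the first term gives (\ref{strict}).

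Suppose (b), and let $|w_t|<\delta<r$ for all $t$. Put $\phi(s)=\min\{s^2,s^3\}$. We have $|y_{t+1}-A_ty_t-B_tw_t|\le C\min\{|z_t|,|z_t|^2\}$. Together with (\ref{bounds}) and (\ref{strict}), this gives
\[
\Delta_t(z_t)+\tfrac12M_{t+1}[y_{t+1}]-\tfrac12M_t[y_t]\le-\tfrac c2\beta^t|w_t|^2+C\beta^t\phi(|z_t|).
\]
By (\ref{gron}), $\|y\|\le C\|w\|<\infty$, so $M_t[y_t]\to0$. Summing and using (\ref{Jsum}), we get
\[
J(\psi)\le-\tfrac c2\|w\|^2+C\sum_t\beta^t\phi(|z_t|).
\]
Split the right side of (\ref{gron}) as $a_t+b_t$, according to $j\le k$ or $j>k$. Then $a_t\le C_k\delta$, $\|a\|\le C\|w\|$ and $\|b\|^2\le C(\beta L^2)^k\|w\|^2$, where only $C_k$ depends on $k$. Since $\phi$ is increasing and $\phi(a+b)\le8a^3+4b^2$,
\[
\sum_t\beta^t\phi(|z_t|)\le C\big(C_k\delta+(\beta L^2)^k\big)\|w\|^2 .
\]
Choosing first $k$ large and then $\delta$ small, we obtain $J(\psi)\le-\frac c4\|w\|^2$.
\end{proof}

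\begin{examp}[Sharpness of the exponent 2]
Let $\beta L<1\le\beta L^2$ and $n=m=1$. Take $f_0=u$, $f_t=Lx$ for $t\ge1$, and $g_t=-\beta^tu^2+4\beta^{t-2}h(x)$ for all $t$. The plan $\hat\psi=0$ satisfies Assumption \ref{disc}, and it satisfies (\ref{strict}) with $M_t=0$. But (\ref{h}) gives $J(s,0,0,\dots)\ge s^2$ for $|s|<1$. So (b) holds and (a) fails.
\end{examp}

\subsection{Markov Strategies}

Now let the nonempty control sets $U_t(x)$ depend on the state, and let $f_t$, $g_t$ be defined on $\mathbb K_t=\{(x,u):x\in X_t,\ u\in U_t(x)\}$. A Markov strategy is a sequence of functions with $\varphi_t(x)\in U_t(x)$ for $x\in X_t$. Optimality from $x_0$ is defined as before. Fix a strategy $\hat\varphi$ with trajectory $\{\hat x_t\}$, and put $\hat u_t=\hat\varphi_t(\hat x_t)$. The next theorem adds our second-order conclusions to those of \cite[Theorem 23]{DH}.

\begin{assu}\label{markov}
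The strategy $\hat\varphi$ satisfies the following:
\begin{enumerate}
\item[(a)] each $\hat\varphi_t$ is differentiable, its graph lies in $\operatorname{int}\mathbb K_t$, and $f_t$, $g_t$ are $C^2$ on $\operatorname{int}\mathbb K_t$;
\item[(b)] Assumption \ref{conv} holds when $x_t^{T,x}$ is generated by $\hat\varphi$ and $\rho_t^T$ is the gradient of $x\mapsto g_t(x_t^{T,x},\hat\varphi_t(x_t^{T,x}))$.
\end{enumerate}
\end{assu}

\begin{thm}
Let $\hat\varphi$ be an optimal strategy for which Assumption \ref{markov} holds, and put $\lambda_t=\sum_{k\ge t}\rho_k^t(\hat x_t)$. Then (\ref{first}) holds, and so does (\ref{TC}) with each $A_s$ replaced by $A_s+B_s\hat\varphi_s'(\hat x_s)$. Parts (b) and (c) of Theorem \ref{MP} hold for this sequence $\{\lambda_t\}$.
\end{thm}

\begin{proof}
Every small perturbation of finitely many controls is feasible. It is realized by a Markov strategy, obtained by changing each of the corresponding functions $\hat\varphi_t$ at one point. We may thus repeat Section \ref{secproof}, continuing each perturbation with $\hat\varphi$. Step 1 gives $\partial_uH_t(\hat z_t)=0$ and the stated transversality condition. Separating the first term of the series gives $\lambda_t=\partial_xH_t(\hat z_t)+\partial_uH_t(\hat z_t)\hat\varphi_t'(\hat x_t)$, so (\ref{first}) holds. Identities (\ref{incr}) and (\ref{jets}) need only (\ref{first}). Hence Step 2, with $W$ computed along $\hat\varphi$, gives (\ref{jacobi}). Parts (b) and (c) follow from (\ref{first}) and (\ref{jacobi}).
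\end{proof}

\section{Dynamic Games}

Consider a game with $N$ players and dynamics $x_{t+1}=f_t(x_t,u_t^1,\dots,u_t^N)$. Player $j$ chooses $u_t^j\in U_t^j\subset\R^{m_j}$ and receives $g_t^j(x_t,u_t^1,\dots,u_t^N)$. Given a multistrategy $\hat\psi=(\hat\psi^1,\dots,\hat\psi^N)$, the \emph{problem of player $j$} is the control problem obtained by fixing the plans of the others. We call $\hat\psi$ an open-loop Nash equilibrium if each $\hat\psi^j$ is optimal in the problem of player $j$. A single player may be unable to steer the whole state, so it is useful here that Theorem \ref{MP} does not require controllability.

\begin{thm}
Let $\hat\psi$ be an open-loop Nash equilibrium, and suppose that the problem of each player satisfies Assumptions \ref{smooth} and \ref{conv}. Put $\hat z_t=(\hat x_t,\hat u_t^1,\dots,\hat u_t^N)$. Then, for each $j$, the sequences
\[
\lambda_t^j=\sum_{k\ge t}\partial_xg_k^j(\hat z_k)\Phi(k,t),\qquad H_t^j=g_t^j+\lambda_{t+1}^jf_t
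\]
satisfy (a)--(c) of Theorem \ref{MP} in the variables $(x,u^j)$. In particular, at all but at most $nN$ instants, (\ref{LC}) holds for every player $j$ and every $v\in\R^{m_j}$.
\end{thm}

\begin{proof}
Apply Theorem \ref{MP} to the problem of each player. The matrices $A_t$, and hence $\Phi$, are the same for all of them.
\end{proof}

\begin{examp}
Let $x_0=0\in\R^N$, $N\ge2$, $x_{t+1}^j=x_t^j+u_t^j$ with $u_t^j\in\R$, and
\[
g_t^j=\beta^t\Big[\kappa\sum_{i\ne j}\big(1-\cos(x^j-x^i)\big)-(u^j)^2/2\Big],
\]
where $0<\beta<1$ and $\kappa>0$. The zero multistrategy satisfies the first-order conditions for every $\kappa$. When the other players use zero controls, player $j$ faces Example \ref{reg} with $(N-1)\kappa$ in place of $\kappa$. Hence the zero multistrategy is a Nash equilibrium if and only if $(N-1)\kappa\le(\beta^{-1/2}-1)^2$.
\end{examp}

\end{document}
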